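\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Err{\mathfrak{E}_T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Opportunism:\\ Opportunistic Approachability at Blackwell's Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In opportunistic approachability, the learner's target is determined by the convex hull of the moves that the opponent actually makes. The known algorithms that avoid an exponential dependence on the dimension converge at the rate $T^{-1/4}$ or $T^{-1/3}$. They guarantee nothing better for the classical worst case target, which Blackwell's strategy approaches at the rate $T^{-1/2}$. We determine how much of this loss is necessary. Let $d$ be the dimension of the opponent's moves and let $\alpha(\rho)=\min\{1/(\rho\sqrt T),\,d^{1/4}/\sqrt{\rho T}\}$. For every response function, we show that the target of the $\rho$-neighborhood of the hull can be approached at the rate $\tilde O(\alpha(\rho))$. For fixed $\rho$ this recovers Blackwell's rate up to a factor $\sqrt{\log T}$, in any dimension, with one saddle point computation per round. When the payoff of the response is Lipschitz, we obtain worst case error $O(\alpha(\rho))$ and opportunistic error $\tilde O(\rho)$ simultaneously, whenever $\alpha(\rho)\le\rho$. We prove that this is the Pareto frontier, up to logarithmic factors once $d$ is polylogarithmic in $T$, and up to constants once $d$ is of order $\sqrt T$. Finally, we show that for discontinuous responses a fast worst case rate can force a constant opportunistic error.
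\end{abstract}

\section{Introduction}

The approachability theory of \citet{blackwell} is a basic tool for online learning with several objectives or constraints. It studies a repeated game. In round $t$ the learner picks $p_t$ from a convex set $\cP$, the opponent picks $\ell_t$ from a convex set $\cL$, and the learner collects a vector payoff $u(p_t,\ell_t)$. The learner's goal is described by a response function $p^*:\cL\to\cP$, which gives the action it would like to have taken against each move. For $Q\subseteq\cL$, define the target
\[
S(Q)=\overline{\conv}\{u(p^*(q),q):q\in Q\}.
\]
Whatever the opponent does, the learner can bring its average payoff $\bar u_T$ within distance $O(T^{-1/2})$ of $S(\cL)$, with a constant that does not depend on any dimension. \citet{bs} achieve this by solving one scalar zero-sum game and evaluating $p^*$ once per round.

The set $S(\cL)$ accounts for every move that the opponent could make, so it is often too large to be a useful goal. Consider regret minimization with sample path constraints \citep{mty}. There, approaching $S(\cL)$ secures only the lower convex envelope of the optimal feasible reward, even against a stationary opponent. This led \citet{bms} to introduce \textbf{opportunistic approachability}: if the moves happen to stay in a convex set $Q$ that is unknown to the learner, then $\bar u_T$ should approach $S(Q)$. Their strategy responds to calibrated forecasts. Its standard implementations have rate $T^{-O(1/d)}$ and running time exponential in $d=\dim\cL$.

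Faster strategies divide time into blocks and run a regret minimizer inside each block. \citet{mps} obtained the rate $T^{-1/4}$ in this way for the related problem of approachability in unknown games. The best known results for opportunistic approachability are due to \citet{marinov}. They give an efficient algorithm with rate $T^{-1/4}$ and an inefficient one with rate $T^{-1/3}$, both with factors polynomial in $\dim\cP$. They reach $T^{-1/2}$ when the payoff is scalar or $d\le2$, and they ask whether $T^{-1/2}$ is attainable in higher dimension.

These block algorithms give up something that the classical strategies had. Their only guarantee for the worst case target $S(\cL)$ is the slow opportunistic rate. When $S(\cL)$ encodes constraints, this means a polynomially larger bound on their violation. It is therefore natural to refine the question of \citet{marinov}: how opportunistic can a learner be while it converges at, or close to, Blackwell's rate?

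In this paper we answer this question. Our algorithms match $\bar u_T$ to an average of response payoffs $u(p^*(q_t),q_t)$. The reference points $q_t$ always lie in the known set $\cL$, which protects the worst case guarantee. The unknown constraint $q_t\in Q$ is imposed only through a penalty. Our contributions are as follows, with $\cL$ scaled to unit diameter.
\begin{itemize}
\item A deterministic algorithm that solves one saddle point problem per round and has worst case error $O(1/(\rho\sqrt T))$. If the response payoff is Lipschitz, its opportunistic error is $O(\rho)$, for any chosen $\rho\in[T^{-1/4},1]$. No dimension enters these bounds.
\item A variant for arbitrary response functions. It approaches the target of the $\rho$-neighborhood of $Q$ at the rate $O(\sqrt{\log T}/(\rho\sqrt T))$.
\item A centroid based algorithm that replaces $1/(\rho\sqrt T)$ by $d^{1/4}/\sqrt{\rho T}$ in both results, up to logarithmic factors.
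\item Matching lower bounds along the whole trade-off curve. They hold for randomized learners, oblivious opponents and six dimensional payoffs.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and states the main theorem. Section~\ref{sec:reg} gives the dimension free algorithms, and Section~\ref{sec:centroid} gives the centroid based algorithm. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:con} lists the questions that remain.

\section{Notation and Setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the unit ball of the space at hand, and $\Pi_\B$ for the projection onto it. The letters $c$ and $C$ denote positive absolute constants. The sets $\cP$ and $\cL\subseteq\R^d$ are finite dimensional, compact and convex. The payoff $u$ is affine in each argument and takes values in a Euclidean space of any dimension. We normalize so that
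\[
\|u(p,\ell)\|\le1,\qquad \operatorname{diam}\cL\le1,\qquad 0\in\cL .
\]
The game, the response function and the horizon $T\ge2$ are known to the learner. It observes $\ell_t$ after choosing $p_t$. We write $u_t=u(p_t,\ell_t)$ and $\bar u_T=\frac1T\sum_tu_t$, and we call $s(q)=u(p^*(q),q)$ the \emph{response payoff}. No regularity of $s$ is assumed unless we say so.

Let $Q_T=\conv\{\ell_1,\dots,\ell_T\}$ and $Q^\rho=\{q\in\cL:\dist(q,Q)\le\rho\}$. We measure the learner by
\[
\Err(\rho)=\dist\big(\bar u_T,\,S(Q_T^\rho)\big),
\]
which is nonincreasing in $\rho$ and at most $2$. Thus $\Err(0)$ is the \emph{opportunistic error} of \citet{marinov}, and $\Err(1)=\dist(\bar u_T,S(\cL))$ is the classical \emph{worst case error}. Define
\[
\alpha(\rho)=\min\Big\{\frac1{\rho\sqrt T},\ \frac{d^{1/4}}{\sqrt{\rho T}}\Big\},
\qquad
\rho_0=\min\big\{T^{-1/4},\ d^{1/6}T^{-1/3}\big\},
\]
so that $\alpha(\rho)\le\rho$ exactly when $\rho\ge\rho_0$.

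\begin{theorem}\label{thm:main}
Let $\rho\in[\rho_0,1]$.
\begin{enumerate}
\item[(a)] In every game, a deterministic learner guarantees $\Err(\rho)\le C\alpha(\rho)(\ln 2T)^{3/4}$.
\item[(b)] If $s$ is $1$-Lipschitz, a deterministic learner guarantees both $\Err(1)\le C\alpha(\rho)$ and $\Err(0)\le C\rho\sqrt{\ln2T}$.
\item[(c)] If $d\ge C(\ln2T)^4$, there are a game with $1$-Lipschitz $s$ and a distribution over move sequences such that every learner has $\E\,\Err(1)\ge c\,\alpha(\rho)/\ln2T$ or $\E\,\Err(c\rho)\ge c\rho$.
\item[(d)] If $s$ may be discontinuous, the second alternative in (c) can be strengthened to $\E\,\Err(c\rho)\ge c$.
\end{enumerate}
If $d\ge C\sqrt T$, then (b), (c) and (d) hold without logarithmic factors, and (a) holds with the factor $\sqrt{\ln 2T}$.
\end{theorem}

Since $\Err(0)\ge\Err(c\rho)$, parts (b) and (c) identify the pairs $(\alpha(\rho),\rho)$ as the Pareto frontier between the two errors. Since $\Err(c\rho)\ge\Err(1)$ and $\rho\ge\alpha(\rho)$, part (c) also gives $\E\,\Err(c\rho)\ge c\,\alpha(\rho)/\ln 2T$. So the dependence on $\rho$, $d$ and $T$ in (a) is optimal up to logarithmic factors. In particular, the rate $T^{-1/2}$ is not attainable in general without the neighborhood.

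We use two standard facts throughout. First, the function
\[
V(\lambda,q)=\min_{p\in\cP}\ip{\lambda}{u(p,q)},\qquad \lambda\in\B,\ q\in\cL,
\]
is concave and continuous in $q$ and $1$-Lipschitz in $\lambda$. It satisfies $|V|\le1$ and $V(\lambda,q)\le\ip{\lambda}{s(q)}$. Second, let $\|g_j\|\le2$, $\lambda_1=0$ and $\lambda_{j+1}=\Pi_\B(\lambda_j+\eta g_j)$. The regret bound of online gradient ascent \citep{zinkevich} gives
\begin{equation}\label{eq:ogd}
\Big\|\sum_{j=1}^Mg_j\Big\|\le\sum_{j=1}^M\ip{\lambda_j}{g_j}+\frac1{2\eta}+2\eta M .
\end{equation}
This way of choosing the direction of approach is due to \citet{abh}.

\section{Opportunistic Approachability with a Regularized Opponent}\label{sec:reg}

We begin with a simple way to reach the rate $T^{-1/2}$. Run the algorithm of \citet{bs} as if the opponent were confined to the $\rho$-neighborhood of the hull of its earlier moves, and restart whenever a move falls outside. The moves that cause restarts are $\rho$-separated, so there are at most $(3/\rho)^d$ of them. This gives $\Err(\rho)=O((3/\rho)^{d/2}/\sqrt T)$, which is vacuous once $d$ exceeds a multiple of $\log T$.

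Algorithm~\ref{alg:reg} does not try to locate $Q_T$. It keeps a single point $c_t\in Q_T$, a moving average of roughly the last $N$ moves. In each round it plays optimally against a fictitious opponent that may use all of $\cL$ but pays a penalty $\psi(q-c_t)$. Here $\psi:\R^d\to[0,\infty)$ is convex and differentiable with $\psi(0)=0$. The use of the response at the saddle point comes from \citet{bs}. The technique of enforcing a constraint only on average, regularizing the maximizing player, and reading two guarantees off one inequality was used by \citet{mjy} for online convex optimization.

\begin{algorithm}[ht]
\caption{Response Based Approachability with a Regularized Opponent}\label{alg:reg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: window $N\in[1,T]$ and regularizer $\psi$
\STATE \textbf{Initialization}: $\eta=1/\sqrt{8NT}$, $\lambda_1=0$, $c_1=\ell_1$
\FOR{$t=1,\dots,T$}
\STATE Find a saddle point $(p_t,q_t)$ of $\ \min_{p\in\cP}\max_{q\in\cL}\ \ip{\lambda_t}{u(p,q)}-\psi(q-c_t)$
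\STATE Play $p_t$ and observe $\ell_t$
\STATE Set $\lambda_{t+1}=\Pi_\B\big(\lambda_t+\eta(u_t-s(q_t))\big)$ and $c_{t+1}=c_t+(\ell_t-c_t)/N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initialization $c_1=\ell_1$ needs no foresight. Because $\lambda_1=0$, every pair $(p,c_1)$ is a saddle point in round one, so $p_1$ can be chosen before $\ell_1$ is seen.

Both results of this section rest on the following lemma. Write $x_t=q_t-c_t$ and $h_t=\ell_t-c_t$, and define the Bregman divergence
\[
D_t=\psi(x_t-h_t/N)-\psi(x_t)+\ip{\nabla\psi(x_t)}{h_t}/N .
\]

\begin{lemma}\label{lem:key}
For every sequence of moves, Algorithm~\ref{alg:reg} satisfies
\[
\Big\|\sum_{t=1}^T\big(u_t-s(q_t)\big)\Big\|+\sum_{t=1}^T\Big(\ip{\nabla\psi(x_t)}{x_t}-ND_t\Big)\le4\sqrt{NT}.
\]
\end{lemma}

\begin{proof}
Consider the potential $\Psi(\lambda,c)=\max_{q\in\cL}\{V(\lambda,q)-\psi(q-c)\}$. It is $1$-Lipschitz in $\lambda$ and at most $1$, and $\Psi(\lambda_1,c_1)=0$. Since $(p_t,q_t)$ is a saddle point,
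\[
\ip{\lambda_t}{u(p_t,q_t)}=V(\lambda_t,q_t)\le\ip{\lambda_t}{s(q_t)},
\qquad
\Psi(\lambda_t,c_t)=V(\lambda_t,q_t)-\psi(x_t).
\]
The first order optimality of $q_t$, tested at $\ell_t\in\cL$, gives $\ip{\lambda_t}{u_t-u(p_t,q_t)}\le\ip{\nabla\psi(x_t)}{\ell_t-q_t}$. As $\ell_t-q_t=h_t-x_t$, we get
\begin{equation}\label{eq:step1}
\ip{\lambda_t}{u_t-s(q_t)}+\ip{\nabla\psi(x_t)}{x_t}\le\ip{\nabla\psi(x_t)}{h_t}.
\end{equation}
Next, $q_t$ is a candidate in the maximum that defines $\Psi(\lambda_t,c_{t+1})$, so
\[
\Psi(\lambda_t,c_{t+1})\ge V(\lambda_t,q_t)-\psi(x_t-h_t/N)=\Psi(\lambda_t,c_t)+\ip{\nabla\psi(x_t)}{h_t}/N-D_t .
\]
Combining this with \eqref{eq:step1} and $\|\lambda_{t+1}-\lambda_t\|\le2\eta$ yields
\[
\ip{\lambda_t}{u_t-s(q_t)}+\ip{\nabla\psi(x_t)}{x_t}-ND_t
\le N\big(\Psi(\lambda_{t+1},c_{t+1})-\Psi(\lambda_t,c_t)+2\eta\big).
\]
We sum over $t$ and apply \eqref{eq:ogd}. The left side of the lemma is then at most
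\[
N+2\eta NT+\frac1{2\eta}+2\eta T\le N+4\eta NT+\frac1{2\eta}=N+\sqrt{8NT}\le4\sqrt{NT}.\qedhere
\]
\end{proof}

\subsection{An Algorithm with $O(1/(\rho\sqrt T))$ Worst Case Error and $O(\rho)$ Opportunistic Error}

With a quadratic regularizer, the second sum in Lemma~\ref{lem:key} measures how far the reference points stray from the moving average.

\begin{theorem}\label{thm:quad}
Run Algorithm~\ref{alg:reg} with $\psi(x)=\frac\gamma2\|x\|^2$ and $\gamma=2N^{3/2}/\sqrt T$. Then
\begin{equation}\label{eq:quad}
\Big\|\bar u_T-\frac1T\sum_{t=1}^Ts(q_t)\Big\|\le5\sqrt{\frac NT}
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\|q_t-c_t\|^2\le\frac5{2N}.
\end{equation}
Consequently $\Err(1)\le5\sqrt{N/T}$. If $s$ is $K$-Lipschitz, then also $\Err(0)\le5\sqrt{N/T}+2K/\sqrt N$.
\end{theorem}

\begin{proof}
Here $\ip{\nabla\psi(x_t)}{x_t}=\gamma\|x_t\|^2$ and $ND_t=\gamma\|h_t\|^2/(2N)\le\gamma/(2N)$. Lemma~\ref{lem:key} becomes
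\[
\Big\|\sum_t(u_t-s(q_t))\Big\|+\gamma\sum_t\|x_t\|^2\le4\sqrt{NT}+\frac{\gamma T}{2N}=5\sqrt{NT}.
\]
Both terms on the left are nonnegative, which gives \eqref{eq:quad}. The average of the $s(q_t)$ lies in $S(\cL)$, and the average of the $s(c_t)$ lies in $S(Q_T)$. By the Cauchy--Schwarz inequality, the two averages differ by at most $K\sqrt{5/(2N)}\le 2K/\sqrt N$.
\end{proof}

The choice $N=\rho^{-2}$ with $\rho\ge T^{-1/4}$ gives the rates in the title of this subsection. If $N$ grows slowly with $T$, the opportunistic error vanishes while the worst case error exceeds $T^{-1/2}$ by an arbitrarily slowly growing factor.

\begin{remark}
The bounds \eqref{eq:quad} refer to the local averages $c_t$ and not to the whole hull. This has two further consequences.

\emph{Outliers.} Let $Q\subseteq\cL$ be any nonempty closed convex set. By convexity, $\dist(c_{t+1},Q)\le(1-\frac1N)\dist(c_t,Q)+\frac1N\dist(\ell_t,Q)$. Summing gives $\sum_t\dist(c_t,Q)\le N+\sum_t\dist(\ell_t,Q)$. So for $K$-Lipschitz $s$,
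\[
\dist(\bar u_T,S(Q))\le5\sqrt{\frac NT}+K\Big(\frac2{\sqrt N}+\frac NT+\frac1T\sum_t\dist(\ell_t,Q)\Big).
\]

\emph{Sample path constraints.} Let $u$ consist of a reward and a cost vector, as in \citet{mty}. Suppose that against each $q$ some action keeps the cost in a given closed convex set. Let $p^*(q)$ be the best such action and let $r^*(q)$ be its reward. Then the average cost is within $5\sqrt{N/T}$ of the set. If the scalar function $r^*$ is $K$-Lipschitz, the average reward is at least $\frac1T\sum_tr^*(c_t)-5\sqrt{N/T}-2K/\sqrt N$.
\end{remark}

\subsection{An Algorithm with Rate $\tilde O(1/(\rho\sqrt T))$ for Arbitrary Response Functions}

When $s$ is discontinuous, it is not enough for $q_t$ to be near $Q_T$ on average. We now keep every $q_t$ near $Q_T$ by using a steeper regularizer. Potentials of this shape appear in unconstrained online learning \citep{mo}.

\begin{theorem}\label{thm:exp}
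Let $\rho\in(0,1]$ and $N=8\ln(2T+1)/\rho^2$. If $N\le T$, then Algorithm~\ref{alg:reg} with $\psi(x)=\big(e^{N\|x\|^2/8}-1\big)/T$ satisfies, for every response function,
\[
\Err(\rho)\le5\sqrt{\frac NT}\le\frac{15}{\rho}\sqrt{\frac{\ln(2T+1)}T}.
\]
If $N>T$, every learner satisfies this bound.
\end{theorem}

\begin{proof}
The last claim follows from $\Err(\rho)\le2$, so let $N\le T$. Comparing the maximizer $q_t$ with the candidate $c_t$ gives $\psi(x_t)\le\ip{\lambda_t}{u(p_t,q_t)-u(p_t,c_t)}\le2$. Hence $\|x_t\|\le\rho$ and $q_t\in Q_T^\rho$.

Let $\omega=N\|x_t\|^2/8$, so that $\nabla\psi(x_t)=\frac{e^\omega}{T}\cdot\frac N4x_t$ and $\ip{\nabla\psi(x_t)}{x_t}=2\omega e^\omega/T$. Let
\[
y=\frac N8\|x_t-h_t/N\|^2-\omega=-\frac{\ip{x_t}{h_t}}4+\frac{\|h_t\|^2}{8N}.
\]
Then $|y|\le\frac{\|x_t\|}4+\frac1{8N}\le1$. Therefore $e^y-1\le y+y^2$ and $y^2\le\frac{\|x_t\|^2}8+\frac1{32N^2}$. It follows that
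\[
ND_t=\frac{Ne^\omega}T\Big(e^y-1+\frac{\ip{x_t}{h_t}}4\Big)
\le\frac{Ne^\omega}T\Big(\frac1{8N}+y^2\Big)\le\frac{e^\omega}T\Big(\omega+\frac5{32}\Big).
\]
The function $e^\omega(\omega-\frac5{32})$ is increasing on $[0,\infty)$, so $\ip{\nabla\psi(x_t)}{x_t}-ND_t\ge-\frac{5}{32T}$. Lemma~\ref{lem:key} now gives $\|\sum_t(u_t-s(q_t))\|\le4\sqrt{NT}+1\le5\sqrt{NT}$. The average of the $s(q_t)$ lies in $S(Q_T^\rho)$, which proves the bound.
\end{proof}

\section{A Centroid Based Approach}\label{sec:centroid}

A moving average needs a window of length $\rho^{-2}$ to reach accuracy $\rho$. In this section we shorten the window to about $\sqrt d/\rho$. We hold $\lambda$ fixed over blocks of $N$ rounds, as \citet{mps} and \citet{marinov} do. Their inner learner searches over the actions $p$, so each of its mistakes can cost a constant. Ours searches over Lagrange multipliers $z$ for the constraint $q\in Q_T$, and a mistake costs only $O(\|z\|)$.

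Fix $\lambda\in\B$. For $z\in\R^d$, the minimax theorem lets us define
\begin{equation}\label{eq:G}
G(z)=\max_{q\in\cL}\{V(\lambda,q)-\ip zq\}=\min_{p\in\cP}\max_{q\in\cL}\{\ip\lambda{u(p,q)}-\ip zq\}.
\end{equation}
This function is convex, $1$-Lipschitz and known to the learner. If $p(z)$ attains the minimum in \eqref{eq:G}, then
\begin{equation}\label{eq:surrogate}
\ip\lambda{u(p(z),\ell)}\le G(z)+\ip z\ell\qquad\text{for all }\ell\in\cL .
\end{equation}
For a nonempty compact convex $A\subseteq\cL$ and $R\ge0$, let
\begin{equation}\label{eq:phi}
\varphi_A(R)=\min_{\|z\|\le R}\Big\{G(z)+\max_{\ell\in A}\ip z\ell\Big\}
=\max_{q\in\cL}\big\{V(\lambda,q)-R\dist(q,A)\big\}.
\end{equation}
The equality follows from the minimax theorem and $\min_{\|z\|\le R}\max_{\ell\in A}\ip z{\ell-q}=-R\dist(q,A)$. The function $\varphi_A(R)$ is convex and nonincreasing in $R$, and nondecreasing in $A$.

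Set $\Lambda=20\sqrt{d\ln2T}$. The next lemma combines exponential weights with cuts through the centroid \citep[see][]{bv}. A bound of the same order is known for chasing nested convex bodies \citep{bklls}.

\begin{lemma}\label{lem:centroid}
For every $R>0$ there is a rule that chooses $z_t\in R\B$ from $\ell_1,\dots,\ell_{t-1}$ such that, for every $\tau\le T$ and $A=\conv\{\ell_1,\dots,\ell_\tau\}$,
\[
\sum_{t=1}^\tau\big(G(z_t)+\ip{z_t}{\ell_t}\big)\le\tau\varphi_A(R)+R\Lambda .
\]
\end{lemma}

\begin{proof}
We use two facts about a probability measure $\mu$ with density proportional to $e^{-F}$ on a convex body, where $F(\xi)-\frac m2\|\xi\|^2$ is convex and $m>0$. First, every closed halfspace that contains the mean of $\mu$ has mass at least $1/e$ \citep{lv}. Second, every $B$-Lipschitz function $g$ satisfies $\mu(g\le\E_\mu g-y)\le e^{-my^2/(2B^2)}$ for $y\ge0$ \citep{bl,ledoux}.

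Replacing $G(z)$ by $G(Rz)/R$, we may assume $R=1$. For $\xi=(z,v)\in\R^{d+1}$ define
\[
H(\xi)=G(z)+v,\qquad g_t(\xi)=\ip z{\ell_t}-v,\qquad
\cX_t=\{\xi\in\B\times[-1,2]:g_1(\xi),\dots,g_t(\xi)\le0\}.
\]
Let $\theta=0.3\sqrt{d\ln2T}$ and $F_t(\xi)=\frac92\theta^2\|\xi\|^2+\theta tH(\xi)$. Let $\mu_t$ have density proportional to $e^{-F_t}$ on $\cX_{t-1}$, and let $\xi_t=(z_t,v_t)$ be its mean. The rule plays $z_t$.

Put $Z_t=\int_{\cX_t}e^{-F_t}$ and $Z_t'=\int_{\cX_{t-1}}e^{-F_t}$. By Jensen's inequality and the convexity of $H$,
\[
Z_{t-1}/Z_t'=\E_{\mu_t}e^{\theta H}\ge e^{\theta H(\xi_t)}.
\]
We claim that also $\ln(Z_t'/Z_t)=-\ln\mu_t(g_t\le0)\ge\theta y$, where $y=g_t(\xi_t)=\E_{\mu_t}g_t$. This is trivial for $y\le0$. For $y>0$, the two facts with $m=9\theta^2$ and $B=\sqrt2$ give
\[
-\ln\mu_t(g_t\le0)\ge\max\Big\{-\ln\Big(1-\frac1e\Big),\ \frac94\theta^2y^2\Big\}
\ge\max\Big\{\frac49,\ \frac94\theta^2y^2\Big\}\ge\theta y .
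\]
Since $H(\xi_t)+g_t(\xi_t)=G(z_t)+\ip{z_t}{\ell_t}$, the sum in the lemma is at most $\theta^{-1}\ln(Z_0/Z_\tau)$.

Clearly $Z_0\le3\vol(\B)$. Let $z_*$ attain the minimum in \eqref{eq:phi}, and let $\xi_*=(z_*,\max_{\ell\in A}\ip{z_*}\ell)$. Then $\xi_*\in\cX_\tau$ and $H(\xi_*)=\varphi_A(1)$. The set $\B\times[1,2]$ lies in $\cX_\tau$, and $H\le H(\xi_*)+5$ on it. By convexity, $\cX_\tau$ contains $(1-\frac1T)\xi_*+\frac1T(\B\times[1,2])$. This set has volume $T^{-(d+1)}\vol(\B)$, and on it $H\le\varphi_A(1)+5/T$ and $\|\xi\|^2\le5$. Hence
\[
\frac1\theta\ln\frac{Z_0}{Z_\tau}\le\tau\varphi_A(1)+5+\frac{45}2\theta+\frac{(d+1)\ln T+\ln3}\theta\le\tau\varphi_A(1)+\Lambda,
\]
where the last step uses $(d+1)\ln T+\ln3\le2d\ln2T$ and $d\ln 2T\ge1$.
\end{proof}

\begin{algorithm}[ht]
\caption{Centroid Based Opportunistic Approachability}\label{alg:centroid}
\begin{algorithmic}[1]
\STATE \textbf{Input}: integer block length $N\in[1,T]$
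\STATE \textbf{Initialization}: $M=\lfloor T/N\rfloor$, $\eta=1/(2\sqrt M)$, $R=N/(\Lambda\sqrt M)$, $\lambda_1=0$
\FOR{$j=1,\dots,M$}
\STATE Start the rule of Lemma~\ref{lem:centroid} with $\lambda=\lambda_j$ and radius $R$, and play $p(z_t)$ for $N$ rounds
\STATE Let $\hat u_j$ be the average payoff and $A_j$ the convex hull of the moves in these rounds
\STATE Choose $q_j\in\cL$ to maximize $V(\lambda_j,q)-R\dist(q,A_j)$
\STATE Set $g_j=\hat u_j-s(q_j)$ and $\lambda_{j+1}=\Pi_\B(\lambda_j+\eta g_j)$
\ENDFOR
\STATE Play arbitrarily in the remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:centroid}
Algorithm~\ref{alg:centroid} satisfies $\Err(1)\le7\sqrt{N/T}$. If $s$ is $K$-Lipschitz, it also satisfies $\Err(0)\le7\sqrt{N/T}+3K\Lambda/N$.
\end{theorem}

\begin{proof}
By \eqref{eq:surrogate}, Lemma~\ref{lem:centroid} and \eqref{eq:phi},
\[
\ip{\lambda_j}{\hat u_j}\le V(\lambda_j,q_j)-R\dist(q_j,A_j)+R\Lambda/N .
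\]
Since $V(\lambda_j,q_j)\le\ip{\lambda_j}{s(q_j)}$ and $R\Lambda/N=1/\sqrt M$, inequality \eqref{eq:ogd} gives
\[
\Big\|\frac1M\sum_jg_j\Big\|+\frac RM\sum_j\dist(q_j,A_j)\le\frac3{\sqrt M}.
\]
The leftover rounds change the average payoff by at most $2N/T$, and $M\ge T/(2N)$. So $\bar u_T$ is within $(3\sqrt2+2)\sqrt{N/T}\le7\sqrt{N/T}$ of $\frac1M\sum_js(q_j)\in S(\cL)$. The average of $\dist(q_j,A_j)$ is at most $3/(R\sqrt M)=3\Lambda/N$. As $A_j\subseteq Q_T$, the second claim follows.
\end{proof}

For arbitrary responses we need every $q_j$ to be close to $A_j$, so the radius must adapt to the size of the optimal multiplier. We double it whenever the learner has earned enough to pay for the larger radius, in the manner of \citet{sm}.

Each block is divided into epochs, and each epoch runs a fresh copy of the rule of Lemma~\ref{lem:centroid}. The first epoch has radius $1/T$. Consider an epoch with radius $R$. Let $Y_\tau$ be the sum of $G(z_t)+\ip{z_t}{\ell_t}$ over its first $\tau$ rounds, and let $A(\tau)$ be the hull of the moves in these rounds. The epoch ends as soon as
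\begin{equation}\label{eq:test}
Y_\tau\le\tau\varphi_{A(\tau)}(R/2)-2R\Lambda ,
\end{equation}
and the next epoch has radius $2R$.

\begin{lemma}\label{lem:doubling}
Let $A$ be the hull of the moves in a block of length $N\le T$. For every integer $i\ge0$ and $R_*=2^i/T$, the sum of $G(z_t)+\ip{z_t}{\ell_t}$ over the block is at most $N\varphi_A(R_*)+9(i+1)R_*\Lambda$.
\end{lemma}

\begin{proof}
Call $Y_\tau-\tau\varphi_A(R_*)$ the excess of an epoch of length $\tau$.

Consider first an epoch with $R\le R_*$, and put $\tau'=\tau-1$. If $\tau'\ge1$, write $\varphi=\varphi_{A(\tau')}$. The test \eqref{eq:test} failed at $\tau'$, so by Lemma~\ref{lem:centroid},
\[
\tau'\varphi(R/2)-2R\Lambda<Y_{\tau'}\le\tau'\varphi(R)+R\Lambda .
\]
Thus $\tau'(\varphi(R/2)-\varphi(R))\le3R\Lambda$. Convexity of $\varphi$ then gives $\tau'(\varphi(R)-\varphi(R_*))\le6\Lambda(R_*-R)$. Since $\varphi\le\varphi_A$, we get $Y_{\tau'}\le\tau'\varphi_A(R_*)+6R_*\Lambda$, which also holds for $\tau'=0$. The last round of the epoch contributes at most $G(0)+2R_*$, while $\varphi_A(R_*)\ge G(0)-2R_*$. So the excess is at most $6R_*\Lambda+4R_*\le7R_*\Lambda$. There are at most $i+1$ such epochs.

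Now consider the epochs with $R\ge2R_*$. Each one that ends by \eqref{eq:test} has excess at most $-2R\Lambda$. An unfinished last epoch has excess at most $R\Lambda$, by Lemma~\ref{lem:centroid}. If its radius is at least $4R_*$, this is canceled by the preceding epoch. Otherwise it is at most $2R_*\Lambda$. The total excess is therefore at most $(7(i+1)+2)R_*\Lambda$.
\end{proof}

\begin{theorem}\label{thm:doubling}
Let $\rho\in(0,1]$, $J=\log_2(10T^2)$ and $N=\lceil18J\Lambda/\rho\rceil$. If $N\le T$, run Algorithm~\ref{alg:centroid} with the doubling rule in each block, and choose $q_j$ to maximize $V(\lambda_j,\cdot)$ over $A_j^\rho$. Then, for every response function,
\[
\Err(\rho)\le7\sqrt{\frac NT}\le\frac{C\,d^{1/4}(\ln2T)^{3/4}}{\sqrt{\rho T}}.
\]
If $N>T$, every learner satisfies this bound.
\end{theorem}

\begin{proof}
We may assume $N\le T$, so $\rho\ge1/T$. Fix a block $j$ and let $v(r)=\max_{q\in A_j^r}V(\lambda_j,q)$. This function is concave and nondecreasing on $[0,\infty)$, with values in $[-1,1]$. It therefore has a supergradient $\hat R\in[0,2/\rho]$ at $r=\rho$. Every $q\in\cL$ satisfies $V(\lambda_j,q)\le v(\rho)+\hat R(\dist(q,A_j)-\rho)$. Hence $\varphi_{A_j}(\hat R)\le v(\rho)-\hat R\rho$.

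Take the least $i\ge0$ with $R_*=2^i/T\ge\hat R$. Then $R_*\le2\hat R+1/T$, so $2^i\le4T^2+1$ and $i+1\le J$. By \eqref{eq:surrogate}, Lemma~\ref{lem:doubling} and $9J\Lambda/N\le\rho/2$,
\[
\ip{\lambda_j}{\hat u_j}\le v(\rho)-\hat R\rho+\frac\rho2\Big(2\hat R+\frac1T\Big)\le\ip{\lambda_j}{s(q_j)}+\frac1{2T}.
\]
Inequality \eqref{eq:ogd} gives $\|\frac1M\sum_jg_j\|\le3/\sqrt M$. As in Theorem~\ref{thm:centroid}, $\bar u_T$ is then within $7\sqrt{N/T}$ of $\frac1M\sum_js(q_j)$. This point lies in $S(Q_T^\rho)$.
\end{proof}

\section{Lower Bounds on the Price of Opportunism}\label{sec:lower}

In the hard game, a random walk takes one step every $N$ rounds. The learner must follow the walk, or else it accumulates worst case error. At each site of the walk the opponent poses up to $k$ random tests, which are charged only to a learner that is at that site. The response can pass these tests in hindsight, but the learner cannot predict them.

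We encode the sites as follows. A \emph{ruler} of length $m$ and margin $\sigma\in(0,1]$ in $\R^r$ consists of unit vectors $a_i\in\R^r$, indexed by $m$ consecutive integers, and an antisymmetric matrix $\Omega$ of operator norm at most one, such that
\[
(j-i)\,a_i^\top\Omega a_j\ge\sigma\qquad\text{and}\qquad\ip{a_i}{a_j}\le3/4\qquad\text{for all }i\ne j .
\]
The following lemma is proved in Appendix~\ref{app:ruler}.

\begin{lemma}\label{lem:ruler}
Let $m\ge2$ and $h=\lceil\log_2m\rceil$. There is a ruler of length $m$ with margin $1/\pi$ in $\R^m$. There is also one with margin $1/(3h)$ in $\R^r$, where $r\le Ch^4$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $1\le k\le N\le T$ be integers, $M=\lfloor T/N\rfloor$ and $n=\lceil6\sqrt M\rceil$. Take a ruler of length $2n+1$ and margin $\sigma$ in $\R^r$, and put
\[
\delta=\sigma\sqrt{N/T},\qquad b=\sqrt k/N .
\]
There are a game with $d=9r+k+1$ and payoffs in $\R^6$, a distribution over move sequences, and two response functions, such that every randomized learner satisfies the following.
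\begin{enumerate}
\item[(i)] For the first response function, $s$ is $1$-Lipschitz, and $\E\,\Err(1)\ge c\delta$ or $\E\,\Err(cb)\ge cb$.
\item[(ii)] For the second, $\E\,\Err(1)\ge c\min\{\delta,b\}$ or $\E\,\Err(cb)\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build an unnormalized game with payoff $U$ and rescale it at the end.

\emph{Step 1: the game.} Index the ruler by $\{-n,\dots,n\}$. A \emph{site} is a point $j=(j_1,j_2,j_3)\in\{-n,\dots,n\}^3$. Define
\[
a(j)=\tfrac1{\sqrt3}\big(a_{j_l}\big)_{l=1}^3,\qquad
a'(j)=\tfrac1{\sqrt3}\big(\tfrac{j_l}na_{j_l}\big)_{l=1}^3,\qquad
\Delta(i,j)=1-\ip{a(i)}{a(j)}.
\]
Then $\Delta(j,j)=0$, and $\Delta(i,j)\in[\frac1{12},2]$ for $i\ne j$.

A pure action of the learner consists of a site $i$, a vector $y$ in the unit ball of $\R^k$, and a number $o\in[0,1]$. We represent it as $(a(i),a'(i),y,o)$. A pure move of the opponent consists of a site $j$, a bit $\chi\in\{0,1\}$, and a vector $x\in\{0,\pm e_1,\dots,\pm e_k\}$. We represent it as $(a(j),a'(j),\chi,\chi a(j),x)$. Let $\cP$ and $\cL$ be the convex hulls of these representations. The payoff has coordinates
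\begin{align*}
U^l&=a_{i_l}^\top\Omega a_{j_l}\quad(l=1,2,3),&
U^0&=-\sum_{l=1}^3\frac{i_l+j_l}{2n}\,U^l,\\
U^4&=\frac\chi{\sqrt k}\big(1-o-48\Delta(i,j)\big)-\ip yx,&
U^5&=o.
\end{align*}
Each coordinate is bi-affine in the two representations, so $U$ extends to $\cP\times\cL$. We have $\|U\|\le100$ and $\operatorname{diam}\cL\le5$.

\emph{Step 2: the opponent.} Run a walk on $\mathbb Z^3$ from the origin whose coordinates take independent uniform $\pm1$ steps. Freeze it once some coordinate reaches $\pm n$. The walk takes one step between consecutive phases of $N$ rounds. There are $M$ phases, and the leftover rounds stay at the last site. Let $j(t)$ be the site in round $t$.

In each round, toss an independent coin with success probability $k/N$. Suppose that it succeeds and that the number $\iota$ of earlier tests at the site $j(t)$ is less than $k$. Then the round is a \emph{test}: $\chi_t=1$ and $x_t=\varepsilon_te_{\iota+1}$, with a fresh uniform sign $\varepsilon_t$. Otherwise $\chi_t=0$ and $x_t=0$. The move $\ell_t$ is $(j(t),\chi_t,x_t)$. This sequence does not depend on the learner.

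We count the tests. The unfrozen walk returns to its starting point after $2m$ steps with probability $\big(\binom{2m}m4^{-m}\big)^3\le(\pi m)^{-3/2}$, and never after an odd number of steps. These bounds sum to less than $0.47$. By Kolmogorov's inequality, the walk freezes with probability at most $3M/n^2\le1/12$. So each phase is at a previously unvisited site with probability at least $2/5$. Such a phase contains $\min\{X,k\}$ tests, where $X$ is binomial with mean $k$ and independent of the walk. Moreover, $\E\min\{X,k\}=k-\frac12\E|X-k|\ge k-\frac12\sqrt k\ge k/2$. Since $M\ge T/(2N)$,
\begin{equation}\label{eq:tests}
\frac1T\sum_t\E\chi_t\ge\frac{Mk}{5T}\ge\frac k{10N}.
\end{equation}

\emph{Step 3: the first response.} Write $\ell\in\cL$ in blocks as $(\bar a,\bar a',\bar\chi,\bar a'',\bar x)$. Define $p^*(\ell)=(\bar a,\bar a',\bar x/\|\bar x\|,0)\in\cP$, with $0/0=0$. If $\ell$ is a mixture of pure moves whose site has law $\nu$, this response draws its site independently from $\nu$. The coordinates $U^0,\dots,U^3$ are antisymmetric in $(i,j)$. Hence $s^0,\dots,s^3$ vanish on $\cL$, and so does $s^5$. The remaining coordinate is
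\[
s^4(\ell)=k^{-1/2}\big(\bar\chi-48(\bar\chi-\ip{\bar a}{\bar a''})\big)-\|\bar x\|,
\]
which is $100$-Lipschitz on $\cL$.

We claim that $s^4\le0$ on $Q_T$. Let $q=\sum_tw_t\ell_t$ be a convex combination, let $\nu$ be the law of its site, and let $j^\circ$ be a site of largest $\nu$-mass. Put $y^\circ=k^{-1/2}\sum_{t:j(t)=j^\circ}x_t$. The tests at one site use distinct coordinates, so $\|y^\circ\|\le1$ and $\|y^\circ\|_\infty\le k^{-1/2}$. Since $\|\bar x\|\ge\ip{y^\circ}{\bar x}$,
\[
s^4(q)\le\sum_{t:\chi_t=1}w_t\Big[k^{-1/2}\big(1-48\,\E_{i\sim\nu}\Delta(i,j(t))\big)-\ip{y^\circ}{x_t}\Big].
\]
If $j(t)=j^\circ$, then $\ip{y^\circ}{x_t}=k^{-1/2}$ and the bracket is nonpositive. Otherwise $\nu(j(t))\le1/2$, so $48\,\E_{i\sim\nu}\Delta(i,j(t))\ge2$ and the bracket is at most $k^{-1/2}(1-2+1)=0$. This proves the claim. By the Lipschitz property,
\begin{equation}\label{eq:nbhd}
s^4\le b/40\quad\text{on }Q_T^{\rho},\qquad\text{where }\rho=b/4000 .
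\end{equation}

\emph{Step 4: two inequalities for every learner.} Let $y_t$ and $o_t$ be the last two blocks of $p_t$. Let $\Delta_t\ge0$ be the value at $p_t$ of the affine extension of $\Delta(\cdot,j(t))$. Put $\bar\Delta=\frac1T\sum_t\E\Delta_t$ and $\bar o=\frac1T\sum_t\E o_t$. Write $U_t$ for the payoff in round $t$ and $\bar U$ for the average payoff.

For pure actions, the ruler property gives
\[
U^0+\sum_{l=1}^3\frac{j_l}nU^l=\sum_{l=1}^3\frac{j_l-i_l}{2n}\,a_{i_l}^\top\Omega a_{j_l}
\ge\frac\sigma{2n}\mathbf 1\{i\ne j\}\ge\frac\sigma{4n}\Delta(i,j).
\]
The two outer expressions are affine in the learner's action, so the inequality between them holds on all of $\cP$. The frozen walk is a martingale, and its future steps are driven by signs independent of the play so far. Thus $\E[j_l(T)U_t^l]=\E[j_l(t)U_t^l]$, and
\[
\E\Big[\bar U^0+\sum_{l=1}^3\frac{j_l(T)}n\bar U^l\Big]\ge\frac\sigma{4n}\bar\Delta .
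\]
The vector $(1,j(T)/n)$ has norm at most $2$, and $n\le7\sqrt{T/N}$. Therefore
\begin{equation}\label{eq:follow}
\bar\Delta\le\frac{56}\delta\,\E\big\|(\bar U^0,\dots,\bar U^3)\big\| .
\end{equation}

Next, $\E\ip{y_t}{x_t}=0$ because the sign $\varepsilon_t$ is fresh. The coin of round $t$ is independent of $(p_t,j(t))$, so $\E[\chi_t(o_t+48\Delta_t)]\le\frac kN\E[o_t+48\Delta_t]$. With \eqref{eq:tests}, this gives
\begin{equation}\label{eq:fail}
\E\,\bar U^4\ge b\Big(\frac1{10}-\bar o-48\bar\Delta\Big).
\end{equation}

\emph{Step 5: proof of (i).} Let $c_0=10^{-5}$ and suppose that $\E\dist(\bar U,S(\cL))\le c_0\delta$. The coordinates $0,1,2,3,5$ vanish on $S(\cL)$. So $\bar\Delta\le56c_0$ by \eqref{eq:follow}, and $\bar o\le c_0$. Then \eqref{eq:fail} gives $\E\,\bar U^4\ge b/20$. By \eqref{eq:nbhd}, $\E\dist(\bar U,S(Q_T^\rho))\ge b/40$.

\emph{Step 6: proof of (ii).} The second response agrees with the first where $s^4(\ell)\le b/40$, and it equals $(\bar a,\bar a',0,1)$ elsewhere. In the latter case its payoff has $U^0=\dots=U^3=0$ and $U^4\le0$. So for this response,
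\[
S(\cL)\subseteq\{U^0=\dots=U^3=0,\ U^4\le b/40\},\qquad S(Q_T^\rho)\subseteq\{U^5=0\},
\]
where the second inclusion uses \eqref{eq:nbhd}. Suppose that $\E\dist(\bar U,S(\cL))\le c_0\min\{\delta,b\}$. Then $\bar\Delta\le56c_0$ and $\E\,\bar U^4\le b/40+c_0b$. By \eqref{eq:fail}, $\bar o\ge\frac1{10}-\frac1{40}-2689c_0\ge\frac1{40}$. Hence $\E\dist(\bar U,S(Q_T^\rho))\ge1/40$.

Finally, shrink $\cL$ by the factor $5$, translate it so that it contains the origin, and divide $U$ by $500$. The game is then normalized, and the first response payoff is $1$-Lipschitz. All errors and radii change by absolute constant factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N_\rho=\min\{\rho^{-2},\sqrt d/\rho\}=T\alpha(\rho)^2$. Since $\alpha(\rho)\le\rho\le1$, we have $1\le N_\rho\le T$.

Part (a) follows from Theorems~\ref{thm:exp} and~\ref{thm:doubling}. For part (b), use Theorem~\ref{thm:quad} with $N=N_\rho$ if $N_\rho=\rho^{-2}$, and Theorem~\ref{thm:centroid} with $N=\lceil N_\rho\rceil$ otherwise.

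For parts (c) and (d), apply Theorem~\ref{thm:lower} with
\[
k=\min\{\lfloor d/2\rfloor,\lfloor\rho^{-2}\rfloor\},\qquad N=\lfloor\sqrt k/\rho\rfloor .
\]
Then $k\le N$ and $N_\rho/4\le N\le N_\rho$. Hence $\delta\ge\sigma\alpha(\rho)/2$ and $b\ge\rho\ge\alpha(\rho)$. The ruler has length at most $15\sqrt T$. If $d\ge C(\ln2T)^4$, the second ruler of Lemma~\ref{lem:ruler} has $9r+1\le d/2$ and $\sigma\ge c/\ln2T$. The game then fits in $\R^d$, and (c) and (d) follow.

If $d\ge C\sqrt T$, the first ruler fits, and $\sigma=1/\pi$. In this case also $\rho\ge T^{-1/4}$ and $N_\rho=\rho^{-2}$, so Theorems~\ref{thm:quad} and~\ref{thm:exp} give the stated upper bounds.
\end{proof}

Part (d) at $\rho=\rho_0$ shows that the Lipschitz assumption in (b) cannot be dropped. In that game, a learner whose expected worst case error is below $c\rho_0/\ln2T$ has expected opportunistic error bounded away from zero.

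\section{Conclusion}\label{sec:con}

We have determined the worst case price of opportunism in approachability. Adapting to the opponent's moves at resolution $\rho$ multiplies Blackwell's rate by $\min\{1/\rho,\,d^{1/4}/\sqrt\rho\}$, up to logarithmic factors, for $\rho\ge\rho_0$. In particular, any fixed resolution is compatible with the rate $\tilde O(T^{-1/2})$ in every dimension, with one regularized saddle point problem per round.

Three questions remain. Our lower bounds require $d$ to be at least of order $\log^4T$, and the frontier in a fixed small dimension is not known. We do not know whether the factor $\sqrt{\log T}$ in Theorem~\ref{thm:exp} is necessary. Lastly, Algorithm~\ref{alg:centroid} uses exact centroids of log-concave measures, and we make no claim about its running time. It would be useful to match its guarantee with a method as simple as Algorithm~\ref{alg:reg}.

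\appendix
\section{Proof of Lemma~\ref{lem:ruler}}\label{app:ruler}

For the first ruler, take $a_i=e_i$, $\Omega_{ii}=0$ and $\Omega_{ij}=1/(\pi(j-i))$ for $i\ne j$. Hilbert's inequality \citep{mv} states that the matrix with zero diagonal and entries $1/(j-i)$ has operator norm at most $\pi$. The other properties are immediate.

The second ruler uses the standard comparison of integers by fingerprints of their prefixes. Index the ruler by $0,\dots,m-1$. Write $i$ in binary as $i_1\cdots i_h$, with the most significant bit first, and let $i_{<l}=i_1\cdots i_{l-1}$. To each binary string $w$ of length at most $h$, assign a unit vector $v_w\in\R^{r_0}$ so that $|\ip{v_w}{v_{w'}}|\le1/(4h)$ for $w\ne w'$. For independent normalized sign vectors, each pair violates this bound with probability at most $2e^{-r_0/(32h^2)}$, by Hoeffding's inequality. There are fewer than $2^{2h+1}$ pairs, so $r_0=O(h^3)$ suffices.

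Let $f_0,f_1$ be an orthonormal basis of $\R^2$, and define the unit vectors
\[
a_i=\frac1{\sqrt2}\Big(\frac1{\sqrt h}\big(v_{i_{<l}}\otimes f_{i_l}\big)_{l=1}^h,\ v_{i_1\cdots i_h}\Big)\in\R^{(2h+1)r_0}.
\]
Let $\Omega$ act as $I\otimes(f_0f_1^\top-f_1f_0^\top)$ on each of the first $h$ blocks and as zero on the last. It is antisymmetric and has norm one. For $i\ne j$ we have $\ip{a_i}{a_j}\le\frac12(1+\frac14)\le\frac34$, and
\[
a_i^\top\Omega a_j=\frac1{2h}\sum_{l=1}^h\ip{v_{i_{<l}}}{v_{j_{<l}}}\,(j_l-i_l).
\]
Suppose that $i<j$, and let $l^*$ be the first position at which they differ. The terms with $l<l^*$ vanish, the term $l=l^*$ equals $1$, and the remaining terms sum to at most $1/4$ in absolute value. Thus $a_i^\top\Omega a_j\ge3/(8h)\ge1/(3h)$. The case $i>j$ follows by antisymmetry. \qed

\end{document}
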